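\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\lis}{\operatorname{lim\,inf}_*}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{Zero-sum stochastic differential games with impulse controls have a saddle point for almost every fixed cost}
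\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon zero-sum stochastic differential game in which both players use additive impulse controls. The payoffs are bounded, terminal impulses are unprofitable, and the two impulse costs are continuous, positive, subadditive and coercive. The costs need not be monotone in time or related to each other. Simultaneous impulses are executed in turn, and the player who has priority may yield it. Add a constant $\lambda$ to the cost of one player. We prove that, from any given initial point and for Lebesgue almost every $\lambda>0$, the game has an exact saddle point in pure feedback strategies. Its expected number of impulses is finite and is controlled by the derivative of the value with respect to $\lambda$. We also identify the exceptional sets. The sets of $\lambda$ for which such a game has a value everywhere, but no saddle point at a given initial point, are exactly the bounded $G_\delta$ sets of measure zero. Each of them occurs for a controlled one-dimensional Brownian motion.
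\end{abstract}

\noindent\textbf{AMS subject classifications}: 91A15, 93E20, 49N25, 49N70, 60G40

\medskip
\noindent\textbf{Keywords}: stochastic differential game, impulse control, saddle point, feedback strategy, quasi-variational inequality, chattering

\section{Introduction}

Two players act by impulses on a diffusion. From the initial point $(t,x)$, the state of the game is
\[
X_s=x+\int_t^s b(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r+\sum_{m\ge1}\xi_m\ind_{[\tau_m,T]}(s)+\sum_{l\ge1}\eta_l\ind_{[\rho_l,T]}(s).
\]
Player I chooses the dates $\tau_m$ and the impulses $\xi_m$ in a cone $\cU$. Player II chooses the dates $\rho_l$ and the impulses $\eta_l$ in a cone $\cV$. Player I maximizes, and player II minimizes,
\[
J=\E\bigg[\int_t^Tf(s,X_s)ds-\sum_{\tau_m<T}\big(c(\tau_m,\xi_m)+\lambda\big)+\sum_{\rho_l<T}\chi(\rho_l,\eta_l)+g(X_T)\bigg].
\]
The constant $\lambda>0$ is a part of the fixed cost of player I, which we display because we shall vary it. We ask whether the game has a saddle point, that is, two optimal strategies that can be played against each other. For a single controller, a positive fixed cost limits the number of impulses. In a game it does not, because each player receives what the other pays. Two optimal strategies may then answer each other forever.

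Work on this game has concentrated on its value. Following Yong \cite{Y}, Cosso \cite{C} identified the value with the viscosity solution of a double-obstacle Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. He assumed that the costs decrease in time and that
\begin{equation}\label{cosso}
c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h(t),\qquad h>0 .
\end{equation}
El Asri and Mazid \cite{EM} dropped the monotonicity in time and kept \eqref{cosso}. Perninge \cite{P} proved that the value exists for commuting jumps and state-dependent costs, provided that there are no loops of impulses with zero net cost. These conditions exclude standard models. Inequality \eqref{cosso} forces $\chi$ to be bounded. For fixed plus proportional costs with different slopes on opposite cones, there are always loops with zero net cost.

Much less is known about saddle points. Stettner \cite{St} treats impulse games with delay, Mguni \cite{Mg} works in discrete time, and Hamad\`ene, Martyr and Moriarty \cite{HMM} obtain equilibria in switching games without free loops. For impulse games in continuous time without delay, the main tool is the verification theorem of A\"id, Basei, Callegaro, Campi and Vargiolu \cite{A}. It assumes a smooth solution, and it also assumes that the candidate strategies generate an admissible play. The bound $\PP[\tau_m\le T]\le C/m$ in \cite[Proposition 1]{EM} is the kind of estimate that would give admissibility, but its proof tests a control against an opponent who never intervenes. Our starting point is to ask whether it survives when both players act optimally.

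We answer this under assumptions (H1)--(H5) below, which impose no relation between $c$ and $\chi$, no monotonicity in time and no ellipticity. Write $z=(t,x)$, and let $N$ be the total number of impulses.
\begin{itemize}
\item Whenever the game has a value $V_\lambda$ at all points, we construct one pair of optimal pure feedback strategies. It is a saddle point at every $z$ where any saddle point exists, and it has the smallest $\E N$ among saddle points (Theorem \ref{thm1}).
\item For each $z$ and almost every $\lambda$, the value exists, this pair is a saddle point at $z$, and
\[
\E N\le K_2-K_1\,\partial_\lambda V_\lambda(z),
\]
with explicit constants (Theorem \ref{thm2}). Thus $\PP[N\ge m]\le C/m$, with a constant $C$ that is locally integrable in $\lambda$.
\item The sets of $\lambda$ for which the game has a value at all points but no saddle point at $z$ are exactly the bounded null $G_\delta$ sets (Theorem \ref{thm3}). Such a set can be residual in an interval. In our examples, optimal play chatters because one cost is not monotone in time.
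\end{itemize}

The idea of obtaining compactness for almost every parameter from the derivative of a monotone minimax value is Struwe's monotonicity trick \cite{S,J}. Here the difference quotient of the value in $\lambda$ serves as a Lyapunov function that counts impulses. We pass to the limit with half-relaxed limits \cite{BP} and the compactness theorem of Baxter and Chacon \cite{BC}, and we then remove the randomization that this theorem introduces. In the examples, the number of impulses is comparable to a Banach indicatrix \cite{B}. The chattering is reminiscent of Fuller's problem \cite{F}.

Our setting differs from that of \cite{C,EM} in three ways. First, the costs are coercive, so that best impulses exist. Second, as in \cite{A}, both players use strategies and simultaneous impulses are executed in turn; in \cite{C,EM} an impulse of player II cancels that of player I. Third, player II may yield his priority. This last option is never used for fixed plus proportional costs on opposite cones (Remark \ref{remyield}).

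Section 2 states the assumptions, and Section 3 defines the game. Section 4 collects the auxiliary facts that we need about the value. Section 5 introduces the minimal number of impulses and proves the main estimate. Saddle points are constructed in Section 6, and the exceptional sets are described in Section 7.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and two closed convex cones $\cU,\cV\subset\R^n$. The following assumptions are in force throughout.

\medskip
\noindent\textbf{(H1)} The functions $b:[0,T]\times\R^n\to\R^n$ and $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$.

\noindent\textbf{(H2)} The functions $f:[0,T]\times\R^n\to\R$ and $g:\R^n\to\R$ are bounded and uniformly continuous.

\noindent\textbf{(H3)} The costs $c:[0,T]\times\cU\to\R$ and $\chi:[0,T]\times\cV\to\R$ are continuous, bounded below by some $k>0$, and subadditive in the impulse.

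\noindent\textbf{(H4)} $g(x+\xi)-c(T,\xi)\le g(x)\le g(x+\eta)+\chi(T,\eta)$ for all $x\in\R^n$, $\xi\in\cU$, $\eta\in\cV$.

\noindent\textbf{(H5)} $c(t,\xi)\to\infty$ as $|\xi|\to\infty$ and $\chi(t,\eta)\to\infty$ as $|\eta|\to\infty$, uniformly in $t$.

\medskip
With $\|\cdot\|$ the supremum norm, put
\[
K=1+\|g\|+T\|f\|,\qquad K_1=1+2K/k,\qquad K_2=3K/k .
\]
Choose $R$ such that every impulse of norm greater than $R$ costs more than $2K$.

The HJBI equation of \cite{C,EM} is
\begin{equation}\label{hjbi}
\max\Big\{\min\big[-\partial_tV-\mathcal LV-f,\ V-H^{c+\lambda}_{\sup}V\big],\ V-H^{\chi}_{\inf}V\Big\}=0,\qquad V(T,\cdot)=g,
\end{equation}
where $\mathcal LV=\langle b,\nabla V\rangle+\frac12\mathrm{tr}(\sigma\sigma^*\nabla^2V)$ and
\[
H^c_{\sup}V(t,x)=\sup_{\xi\in\cU}[V(t,x+\xi)-c(t,\xi)],\qquad H^\chi_{\inf}V(t,x)=\inf_{\eta\in\cV}[V(t,x+\eta)+\chi(t,\eta)].
\]
We shall use it in a martingale form.

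Let $W$ be the canonical $d$-dimensional Brownian motion, with augmented filtration $(\cF_r)$. We measure time from the start of the game and make the date a part of the state. Put $Q=[0,T]\times\R^n$ and $\partial=\{T\}\times\R^n$. For $z=(t,x)\in Q$, write $z+\zeta=(t,x+\zeta)$. The uncontrolled process $Z^z$ is given by $Z^z_r=(t+r,X_r)$, with
\[
dX_r=b(Z^z_r)dr+\sigma(Z^z_r)dW_r,\qquad X_0=x,
\]
and it is stopped at $r=T-t$. If $z_j\to z$, then $\sup_r|Z^{z_j}_r-Z^z_r|\to0$ in probability. For a function $V$ on $Q$ and a Borel set $A\subset Q$, let
\[
Y^{V,z}_r=V(Z^z_r)+\int_0^{r\wedge(T-t)}f(Z^z_s)ds,\qquad D^z(A)=\inf\{r\ge0:Z^z_r\in A\cup\partial\}.
\]
To treat the players symmetrically, we also allow a surcharge $\mu$ on the cost of player II.

\begin{defi}\label{defsol}
Let $\lambda,\mu\ge0$. A continuous function $V:Q\to[-K,K]$ is a \emph{solution for $(\lambda,\mu)$} if it has the following two properties.

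(S1) $V(T,\cdot)=g$ and, for all $z=(t,x)\in Q$, $\xi\in\cU$ and $\eta\in\cV$,
\[
V(z+\xi)-V(z)\le c(t,\xi)+\lambda,\qquad V(z)-V(z+\eta)\le\chi(t,\eta)+\mu .
\]
An impulse that gives equality is called \emph{tight} at $z$ for the corresponding player. We denote by $A_I=A_I(V)$ and $A_{II}=A_{II}(V)$ the sets of points where player I, respectively player II, has a tight impulse.

(S2) For every $z$, the process $Y^{V,z}$ stopped at $D^z(A_I)$ is a submartingale, and $Y^{V,z}$ stopped at $D^z(A_{II})$ is a supermartingale.

A \emph{solution for $\lambda$} means a solution for $(\lambda,0)$.
\end{defi}

A tight impulse costs at most $2K$ and has norm at most $R$. Hence $A_I$ and $A_{II}$ are closed. By It\^o's formula, a solution for $\lambda$ is a viscosity solution of \eqref{hjbi}.

\section{The stochastic differential game problem}

\subsection{Setting of the problem}

Fix an initial point $z=(t,x)$.

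\begin{defi}
A \emph{play} is a sequence $(\tau_m,\iota_m,\zeta_m)_{m\ge1}$. Here $0=\tau_0\le\tau_1\le\dots\le T-t$ are stopping times, $\iota_m\in\{I,II\}$ is the player who acts, and $\zeta_m$ is an impulse in his cone. Both $\iota_m$ and $\zeta_m$ are $\cF_{\tau_m}$-measurable. A term with $\tau_m=T-t$ is \emph{void}: then $\zeta_m=0$ and nothing is paid.

The state is defined by induction. We put $z_0=z$, let $(Z^m_r)_{r\ge\tau_m}$ be the uncontrolled process restarted from $z_m$ at time $\tau_m$, and put $z_{m+1}=Z^m_{\tau_{m+1}}+\zeta_{m+1}$.
\end{defi}

Let $N$ be the number of terms that are not void. Let $C_I$ and $C_{II}$ be the total amounts paid by the two players, surcharges included. The play is \emph{admissible} if $\E[C_I+C_{II}]<\infty$. In that case $\E N<\infty$, and its payoff is $J=\E\Pi$, where
\[
\Pi=\int_0^{T-t}f\,dr+g-C_I+C_{II},
\]
with $f$ and $g$ evaluated along the controlled state. If only $\E C_{II}$ is infinite we put $J=+\infty$, and if only $\E C_I$ is infinite we put $J=-\infty$. If both are infinite, $J$ is undefined.

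\begin{defi}
A \emph{history} consists of the first $m\ge0$ terms of a play. A \emph{strategy} assigns to every history a \emph{proposal}: a stopping time in $[\tau_m,T-t]$, and an impulse in the player's cone which is measurable at that time. A proposal of player II also says, measurably at the same time, whether he yields. If two histories agree on an event, their proposals must agree almost surely on that event.
\end{defi}

A pair of strategies $(\alpha,\beta)$ generates a play, with payoff $J(z;\alpha,\beta)$. At each stage the earlier proposal is executed. In case of a tie, that of player II is executed unless he yields. A new stage then begins at once. A player abstains by proposing $T-t$.

To define a deviation against a given strategy, it is enough to prescribe the proposals along the resulting play. The deviating player abstains wherever the history differs from that play.

A \emph{feedback strategy} is given by a Borel set $A\subset Q$ and a Borel map from $Q$ to the player's cone. The player proposes the first time at which $Z^m$ enters $A\cup\partial$, together with the value of the map at $Z^m$. A feedback strategy of player II also includes a Borel set on which he yields.

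\begin{defi}
In the game with surcharges $(\lambda,0)$, the upper and lower values are
\[
V^+_\lambda(z)=\sup_\alpha\inf_\beta J(z;\alpha,\beta),\qquad V^-_\lambda(z)=\inf_\beta\sup_\alpha J(z;\alpha,\beta).
\]
The inner optimization runs over the strategies for which $J$ is defined. The game \emph{has a value} if $V_\lambda^-=V_\lambda^+$ on $Q$. A pair $(\alpha^*,\beta^*)$ is a \emph{saddle point at $z$} if its play is admissible and
\[
J(z;\alpha,\beta^*)\le J(z;\alpha^*,\beta^*)\le J(z;\alpha^*,\beta)
\]
for all $\alpha$ and $\beta$ for which these payoffs are defined.
\end{defi}

\subsection{Preliminary results}

Given a solution $V$ and a play, put
\[
\Sigma_m(r)=V(Z^m_r)+\int_0^rf\,ds-C^m_I+C^m_{II},\qquad\tau_m\le r\le\tau_{m+1},
\]
where $C_I^m$ and $C_{II}^m$ are the amounts paid in the first $m$ terms. By (S1), the difference $\Sigma_{m+1}(\tau_{m+1})-\Sigma_m(\tau_{m+1})$ is nonpositive when player I acts and nonnegative when player II acts. It vanishes exactly when the impulse is tight.

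The play is \emph{safe for I} if all impulses of player I are tight and the increments of each $\Sigma_m$ on $[\tau_m,\tau_{m+1}]$ form a submartingale. Plays \emph{safe for II} are defined symmetrically. A play that is safe for both players is \emph{calibrated}.

The \emph{greedy strategy} of player I is the feedback strategy with region $A_I$ and a Borel choice of tight impulses. By (S2) and the strong Markov property, all its plays are safe for I, however ties are resolved. The same holds for player II. The next two lemmas therefore have symmetric versions, which we use without further comment.

\begin{lem}\label{lemver}
If a play is safe for I and $\E C_{II}<\infty$, then $\E C_I\le3K+\E C_{II}$ and $J\ge V(z)$. In particular, a play that is safe for I has $J\ge V(z)$ whenever $J$ is defined.
\end{lem}

\begin{proof}
We have $-K\le V(z)\le\E\Sigma_m(\tau_m)\le2K-\E C^m_I+\E C^m_{II}$, which gives the first claim. The play is then admissible, so $\Sigma_m(\tau_m)\to\Pi$ with domination.
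\end{proof}

\begin{lem}\label{lembudget}
Let $V'$ be a solution for $\lambda+\eps$, with $\eps>0$, and let $n_0=\lceil2K/\eps\rceil$. Let $\alpha^\eps$ play greedily for $V'$ until it has made $n_0$ impulses, and abstain afterwards. In the game with surcharge $\lambda$, every play of $\alpha^\eps$ satisfies $C_I\le2Kn_0$ and $J\ge V'(z)$.
\end{lem}

\begin{proof}
The bound on $C_I$ is clear, and we may assume $\E C_{II}<\infty$. Let $\Sigma'_m$ be computed with $V'$ and the surcharge $\lambda+\eps$. Let $\nu$ be the stage of the $n_0$-th impulse of player I or, if there is none, the first void stage. As in Lemma \ref{lemver}, $\E\Sigma'_\nu(\tau_\nu)\ge V'(z)$.

If the budget is not exhausted, then $\Pi\ge\Sigma'_\nu(\tau_\nu)$. If it is exhausted, then $V'(z_\nu)\le K$ and the payoff still to come is at least $-K$. Hence $\Pi\ge\Sigma'_\nu(\tau_\nu)-2K+n_0\eps\ge\Sigma'_\nu(\tau_\nu)$.
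\end{proof}

The same proofs apply when the play starts at a stopping time and the expectations are restricted to an event known at that time. The proof of Lemma \ref{lemver} also applies to a play stopped at a fixed date.

\section{The value functions}

\subsection{Construction and continuity of solutions}

\begin{pro}\label{proexist}
For all $\lambda,\mu\ge0$ there is a solution $V_{\lambda,\mu}$, and these solutions can be chosen to form a locally equicontinuous family. A locally uniform limit of solutions for $(\lambda_j,\mu_j)\to(\lambda,\mu)$ is a solution for $(\lambda,\mu)$.
\end{pro}

\begin{proof}
\textbf{Step 1.} Call a bounded function on $\R^n$ \emph{$t$-stable} if it satisfies the two inequalities of (S1) at the date $t$. With the costs taken at that date, put
\[
\Gamma_tv=\min\big(w,H^{\chi+\mu}_{\inf}w\big),\qquad w=\max\big(v,H^{c+\lambda}_{\sup}v\big).
\]
The operator $\Gamma_t$ fixes the $t$-stable functions. By subadditivity, $w$ satisfies the first inequality and $\Gamma_tv$ satisfies the second. Since $\Gamma_tv$ is an infimum of translates of $w$ plus constants, it also satisfies the first. Thus $\Gamma_tv$ is $t$-stable. (The commutation of impulses is also central in \cite{P}.)

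Moreover, $\Gamma_t$ is monotone and commutes with translations and with the addition of constants. So it is nonexpansive and does not increase Lipschitz constants. Also $\|\Gamma_tv\|\le\|v\|$.

Write $Z^{(t,x)}_{s-t}=(s,X^{t,x}_s)$ and
\[
P_{t,s}v(x)=\E\Big[v(X^{t,x}_s)+\int_t^sf(r,X^{t,x}_r)dr\Big].
\]
On the grid $t_i=iT2^{-l}$, $0\le i\le 2^l$, define
\[
u_{2^l}=g,\qquad v_i=P_{t_i,t_{i+1}}u_{i+1},\qquad u_i=\Gamma_{t_i}v_i .
\]
Each $u_i$ is $t_i$-stable, by (H4) for $i=2^l$, and $\|u_i\|\le\|g\|+(T-t_i)\|f\|$.

We have $\E|X^{t,x}_s-X^{t,x'}_s|\le e^{C(s-t)}|x-x'|$. So if $f$ and $g$ are Lipschitz in $x$, the $u_i$ are uniformly Lipschitz. In general, approximate $f$ and $g$ uniformly by Lipschitz functions and use nonexpansiveness. This gives a concave modulus of continuity $\omega$ for the $u_i$, independent of $i,l,\lambda,\mu$.

\step2 Fix $\delta\in(0,1)$ and a grid date $s=t_j$. Put $\phi_r=P_{r,s}((1-\delta)u_j)$ for $r\le s$, so that $\|\phi_r\|\le K$. We have $\E|X^{r,x+\xi}_s-X^{r,x}_s-\xi|\le C|\xi|\sqrt{s-r}$. Hence, for $\xi\in\cU$ with $|\xi|\le R$,
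\begin{equation}\label{stab}
\phi_r(x+\xi)-\phi_r(x)\le c(s,\xi)+\lambda-\delta k+\omega(CR\sqrt{s-r})+2\|f\|(s-r).
\end{equation}
The same bound holds for player II, and larger impulses satisfy (S1) automatically. Thus $\phi_r$ is $r$-stable when $s-r\le\ell(\delta)$, where $\ell(\delta)>0$ does not depend on $j,l,\lambda,\mu$.

On this range of dates, $\phi_{t_i}$ solves the same recursion as $u_i$. Hence $\|u_i-\phi_{t_i}\|\le\delta K$, and
\begin{equation}\label{time}
\|u_i-P_{t_i,t_j}u_j\|\le2\delta K\qquad\text{if }0\le t_j-t_i\le\ell(\delta).
\end{equation}
Furthermore, $|P_{t,s}u_j(x)-u_j(x)|\le\omega(C(1+|x|)\sqrt{s-t})+\|f\|(s-t)$. Interpolate the $u_i$ linearly in time. A subsequence converges locally uniformly as $l\to\infty$. The limit $V$ satisfies (S1), and its local moduli of continuity do not depend on $(\lambda,\mu)$.

\step3 Let $O$ be a bounded, relatively open subset of $Q$ whose closure does not meet $A_I(V)$. We claim that, for large $l$ in the subsequence, $u_i(x)\le v_i(x)$ whenever $(t_i,x)\in O\setminus\partial$. Indeed, if $u_i(x)>v_i(x)$, then
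\[
v_i(x+\xi)-v_i(x)>c(t_i,\xi)+\lambda\quad\text{for some }\xi\in\cU,\ |\xi|\le R.
\]
By \eqref{time}, $\max_i\|u_i-v_i\|\to0$. A sequence of such points would therefore accumulate in $A_I(V)$, which proves the claim.

Consequently $u_i(X_{t_i})+\int_t^{t_i}f$ has nonnegative conditional increments at the grid dates at which the process is in $O$. Let $\rho\le\rho'\le D^z(Q\setminus O)$ be stopping times. Round the corresponding dates up to the grid, apply optional stopping, and let $l\to\infty$. This gives $\E Y^{V,z}_\rho\le\E Y^{V,z}_{\rho'}$. Exhausting $Q\setminus A_I$ by such sets $O$ proves the first half of (S2).

If $u_i(x)<v_i(x)$, then $v_i(x)-v_i(x+\eta)>\chi(t_i,\eta)+\mu$ for some $\eta$, because $w\ge v$ in the definition of $\Gamma_t$. So the second half follows in the same way.

Finally, suppose that solutions $V^j$ converge to $V$ as in the statement. Property (S1) passes to the limit. A set $O$ as above does not meet $A_I(V^j)$ for large $j$, and likewise for player II. So (S2) also passes to the limit.
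\end{proof}

\subsection{Dependence on the fixed cost}

Write $V_\lambda=V_{\lambda,0}$. Let $\Lambda$ be the set of $\lambda>0$ for which the solution is unique. By Proposition \ref{proexist},
\begin{equation}\label{conv}
V_{\lambda',\mu'}\to V_\lambda\ \text{ locally uniformly as }(\lambda',\mu')\to(\lambda,0),\qquad\text{if }\lambda\in\Lambda .
\end{equation}

\begin{pro}\label{provalue}
(i) If $V$ is a solution for $\lambda$ and $V'$ is a solution for $\lambda'>\lambda$, then $V'\le V$.

(ii) The game with surcharge $\lambda>0$ has a value if and only if $\lambda\in\Lambda$. The value is then $V_\lambda$.

(iii) The set $(0,\infty)\setminus\Lambda$ is countable. On $(2K,\infty)$ the solution is unique and does not depend on $\lambda$.
\end{pro}

\begin{proof}
The greedy strategies and Lemma \ref{lemver} give $V^-_\lambda\le V\le V^+_\lambda$ for every solution $V$. Lemma \ref{lembudget} gives $V'\le V^-_\lambda$ and, symmetrically, $V^+_\lambda\le V_{\lambda,\eps}$. With \eqref{conv}, this proves (i) and (ii).

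By (i), for all $\lambda$ outside a countable set, the function $\lambda'\mapsto V_{\lambda'}(z)$ is continuous at $\lambda$ for every $z$ in a fixed countable dense set. Any solution for such a $\lambda$ lies between $V_{\lambda+\eps}$ and $V_{\lambda-\eps}$, and so equals $V_\lambda$. For $\lambda>2K$, the first inequality of (S1) is automatically strict. The set of solutions is then independent of $\lambda$, and by (i) it has one element.
\end{proof}

\section{The minimal number of impulses}

In this section $\lambda\in\Lambda$ and $V=V_\lambda$, and we write $Y^z=Y^{V,z}$. For functions $h_j:Q\to[0,\infty]$, put
\[
(\lis h_j)(z)=\liminf_{j\to\infty,\ z'\to z}h_j(z').
\]
This function is lower semicontinuous (lsc).

\subsection{Neutral stopping times}

A stopping time $\tau\le T-t$ is \emph{neutral for $z$} if $Y^z$ stopped at $\tau$ is a martingale.

We use the following theorem \cite{BC,Me}. Every sequence of stopping times $\tau_j\le T$ has a subsequence for which there is an adapted, right-continuous, nondecreasing process $F$, with $F_{0-}=0$ and $F_T=1$, such that
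\[
\E H_{\tau_j}\to\E\int_{[0,T]}H_s\,dF_s
\]
for every bounded measurable process $H$ with continuous paths.

\begin{lem}\label{lemcomp}
Let $z_j=(t_j,x_j)\to z$, and let $\tau_j\le T-t_j$ be stopping times such that
\begin{equation}\label{asneutral}
\E Y^{z_j}_{\tau_j\wedge\rho}\to V(z)\qquad\text{for every stopping time }\rho .
\end{equation}
Let $h_j\ge0$ be Borel functions and $h=\lis h_j$. Then there is a stopping time $\tau$, neutral for $z$, with
\[
\E h(Z^z_\tau)\le\liminf_j\E h_j(Z^{z_j}_{\tau_j}).
\]
\end{lem}

\begin{proof}
Pass to a subsequence along which the lower limit is a limit and the theorem above applies. The measure $dF$ is carried by $[0,T-t]$. Write $Z=Z^z$ and $Y=Y^z$.

If $\varphi$ is continuous with compact support and $0\le\varphi\le h$, then $\sup(\varphi-h_j)^+\to0$. Since $h$ is an increasing limit of such functions,
\begin{equation}\label{relax}
\E\int h(Z_s)\,dF_s\le\lim_j\E h_j(Z^{z_j}_{\tau_j}).
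\end{equation}
For $0<q<1$, let $\tau^q=\inf\{r:F_r\ge q\}$. The left side of \eqref{relax} equals $\int_0^1\E h(Z_{\tau^q})dq$. So it is enough to show that every $\tau^q$ is neutral.

The process $M_r=\int Y_{s\wedge r}\,dF_s$ is bounded, continuous and adapted. By \eqref{asneutral}, $\E M_\rho=V(z)$ for every stopping time $\rho$. Hence $M$ is a martingale. With $\tilde F=F\wedge q$, we have
\[
M_r=(1-\tilde F_r)Y_r+\int_{[0,r]}Y_s\,d\tilde F_s\qquad\text{for }r\le\tau^q .
\]
Since $1-\tilde F\ge1-q$, solving for $Y_r$ shows that $Y$ stopped at $\tau^q$ is a semimartingale. Integration by parts gives $dY_r=(1-\tilde F_{r-})^{-1}dM_r$ on $[0,\tau^q]$. The stopped process is therefore a bounded local martingale, hence a martingale.
\end{proof}

For an lsc function $h:Q\to[0,\infty]$, define
\[
\cR h(z)=\inf\{\E h(Z^z_\tau):\tau\text{ neutral for }z\}.
\]
Then $\cR h\le h$, with equality on $\partial$. By Lemma \ref{lemcomp}, the infimum is attained and $\cR h$ is lsc.

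We shall use the usual conditioning property of Wiener space (see e.g.\ \cite{CTT}): if $\rho\le\tau$ are stopping times, then for almost every path up to $\rho$, the time $\tau-\rho$ is a stopping time of $W_{\rho+\cdot}-W_\rho$. Neutrality is expressed by countably many identities between expectations. Hence, if $Z$ is an uncontrolled process running from time $\rho$, and $V(Z)+\int f$ is a martingale on $[\rho,\tau]$, then
\begin{equation}\label{cond}
\cR h(Z_\rho)\le\E[h(Z_\tau)\mid\cF_\rho].
\end{equation}

\begin{lem}\label{lemstop}
Let $h\ge0$ be lsc and $S=\{\cR h=h\}$. For every $z$, the time $D=D^z(S)$ is neutral, $Z^z_D\in S$ almost surely, and $\E h(Z^z_D)=\cR h(z)$.
\end{lem}

\begin{proof}
If $\cR h(z)=\infty$, then $z\in S$ and $D=0$. Otherwise let $\tau$ be optimal for $z$, let $\rho\le\tau$ be a stopping time, and write $Z=Z^z$.

The stopping times bounded by $T$ form a closed subset $\mathcal T$ of the separable space $L^1(\PP)$. The pairs $(z',\tau')$ with $\tau'$ neutral for $z'$ form a closed subset of $Q\times\mathcal T$, and $\E h(Z^{z'}_{\tau'})$ is lsc in the pair. So the optimal pairs form a Borel set. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} gives a Borel map $z'\mapsto\tau^{z'}\in\mathcal T$ which is optimal for almost every $z'$ under the law of $Z_\rho$.

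Now $\rho+\tau^{Z_\rho}(W_{\rho+\cdot}-W_\rho)$ is a stopping time. This is clear for a countably valued map, and it follows in general by approximation in $L^1$. This time is neutral for $z$, and its cost is $\E\cR h(Z_\rho)$. By the optimality of $\tau$, equality holds in \eqref{cond}.

By the optional section theorem, $\cR h(Z_{\cdot\wedge\tau})$ is therefore indistinguishable from the continuous martingale $\E[h(Z_\tau)\mid\cF_\cdot]$. In particular $Z_\tau\in S$. So $D\le\tau$, and $D$ is neutral. On $\{D<\tau\}$, choose times $r_i\in[D,\tau]$ with $r_i\to D$ and $Z_{r_i}\in S$. Then
\[
h(Z_D)\le\liminf h(Z_{r_i})=\lim\cR h(Z_{r_i})=\cR h(Z_D).
\]
Thus $Z_D\in S$, and $\E h(Z_D)=\E\cR h(Z_D)=\cR h(z)$.
\end{proof}

\subsection{The main estimate}

For an lsc function $\phi:Q\to[0,\infty]$, put $\cG\phi=0$ on $\partial$. Off $\partial$, put
\[
\cG\phi(z)=1+\min\{\phi(z+\zeta):\zeta\text{ is tight at }z\text{ for one of the players}\},
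\]
with $\min\emptyset=\infty$. Tight impulses are bounded, and a limit of tight impulses is tight. Hence $\cG\phi$ is lsc. Define an increasing sequence of lsc functions, and its limit, by
\[
\phi_0=0,\qquad\phi_{i+1}=\cR\cG\phi_i,\qquad\cN_\lambda=\cN=\sup_i\phi_i .
\]

\begin{lem}\label{lemN}
(i) $\cN=\cR\cG\cN$, and $\cN\le\Phi$ for every lsc $\Phi\ge0$ with $\cR\cG\Phi\le\Phi$.

(ii) The function $(\lambda,z)\mapsto\cN_\lambda(z)$ is lsc on $\Lambda\times Q$.

(iii) Every calibrated play from $z$ satisfies $\E N\ge\cN(z)$.
\end{lem}

\begin{proof}
Let $\lambda_j\to\lambda$ in $\Lambda$, with operators $\cR_j$ and $\cG_j$. Let $\psi$ and $\psi_j$ be nonnegative lsc functions with $\psi\le\lis\psi_j$. By \eqref{conv}, limits of tight impulses are again tight, so $\cG\psi\le\lis\cG_j\psi_j$. Also by \eqref{conv}, if $z_j\to z$ and $\tau_j$ is neutral for $z_j$ and $V_{\lambda_j}$, then \eqref{asneutral} holds. Lemma \ref{lemcomp} gives
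\begin{equation}\label{stabN}
\cR\cG\psi\le\lis\cR_j\cG_j\psi_j .
\end{equation}

Take $\lambda_j=\lambda$ and $\psi_j=\phi_j$. For an increasing sequence of lsc functions, $\lis\phi_j=\sup_j\phi_j$. So $\cR\cG\cN\le\cN$. The rest of (i) follows from the monotonicity of $\cR\cG$. Induction on $i$ in \eqref{stabN} gives $\phi_i\le\lis\cN_{\lambda_j}$, which proves (ii).

For (iii), inequality \eqref{cond} and tightness give
\[
\phi_{i+1}(z_m)\le\E\big[\ind_{\{N>m\}}\big(1+\phi_i(z_{m+1})\big)\mid\cF_{\tau_m}\big].
\]
By induction on $i$, we get $\phi_i(z_m)\le\E[(N-m)^+\mid\cF_{\tau_m}]$ for all $m$. Take $m=0$.
\end{proof}

\begin{pro}\label{promain}
Let $\eps_j\downarrow0$ and $U_j=(V_\lambda-V_{\lambda+\eps_j})/\eps_j$. Then
\[
\cN_\lambda\le K_1\lis U_j+K_2\qquad\text{on }Q.
\]
\end{pro}

\begin{proof}
Write $V^j=V_{\lambda+\eps_j}$. By Proposition \ref{provalue}, $U_j\ge0$. Put
\[
\Phi_j(z)=K_1U_j(z)+\frac{V(z)+K+(T-t)\|f\|}{k},\qquad\Phi=\lis\Phi_j .
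\]
Then $K_1U_j\le\Phi_j\le K_1U_j+K_2$. By Lemma \ref{lemN}(i), it is enough to prove that $\cR\cG\Phi\le\Phi$.

The idea is to let player I act as if his cost were higher by $\eps_j$, while player II uses the true costs. Accordingly, let
\[
E_j=A_I(V^j)\cup A_{II}(V)\cup\partial .
\]
Let $h_j=\Phi_j$ on $E_j$ and $h_j=\infty$ elsewhere, and put $h=\lis h_j$.

\step1 We show that $\cG\Phi\le h$. Let $z\in E_j\setminus\partial$.

Suppose first that $\eta$ is tight at $z$ for player II and $V$. Then $V(z+\eta)=V(z)-\chi(t,\eta)$ and $V^j(z+\eta)\ge V^j(z)-\chi(t,\eta)$. Thus the impulse does not increase $U_j$, and it decreases $V$ by at least $k$. So $\Phi_j(z+\eta)\le\Phi_j(z)-1$.

Otherwise some $\xi$ is tight at $z$ for player I and $V^j$. Then
\[
V^j(z+\xi)=V^j(z)+c(t,\xi)+\lambda+\eps_j,\qquad V(z+\xi)\le V(z)+c(t,\xi)+\lambda .
\]
Thus $U_j(z+\xi)\le U_j(z)-1$, and
\[
\Phi_j(z+\xi)\le\Phi_j(z)-K_1+2K/k=\Phi_j(z)-1 .
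\]
Moreover, $\xi$ is almost tight for $V$, because
\[
V(z+\xi)\ge V^j(z+\xi)\ge V(z)+c(t,\xi)+\lambda-\eps_jU_j(z).
\]

Now let $z\notin\partial$ with $h(z)<\infty$. Along a subsequence, there are points $z_j\in E_j\setminus\partial$ with $z_j\to z$ and $\Phi_j(z_j)\to h(z)$. Then $U_j(z_j)$ is bounded. Along a further subsequence, the impulses just found at $z_j$ belong to the same player and converge. Their limit $\zeta$ is tight at $z$ for $V$, and $\Phi(z+\zeta)\le h(z)-1$. Hence $\cG\Phi(z)\le h(z)$. On $\partial$ there is nothing to prove.

\step2 We show that $\cR h\le\Phi$. Let $\Phi(z)<\infty$. Along a subsequence, choose $z_j\to z$ with $\Phi_j(z_j)\to\Phi(z)$, and put $\tau_j=D^{z_j}(E_j)$.

Up to $\tau_j$, the process $Y^{V,z_j}$ is a supermartingale and $Y^{V^j,z_j}$ is a submartingale. Hence $U_j(Z^{z_j})$ is a supermartingale up to $\tau_j$. Since $f+\|f\|\ge0$, so is $\Phi_j(Z^{z_j})$. The set $E_j$ is closed, and therefore
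\[
\E h_j(Z^{z_j}_{\tau_j})\le\Phi_j(z_j).
\]
For every stopping time $\rho$ we also have
\[
V(z_j)-\eps_jU_j(z_j)=V^j(z_j)\le\E Y^{V^j,z_j}_{\tau_j\wedge\rho}\le\E Y^{V,z_j}_{\tau_j\wedge\rho}\le V(z_j).
\]
Since $U_j(z_j)$ is bounded, \eqref{asneutral} holds. Passing to a subsequence can only increase $\lis h_j$, so Lemma \ref{lemcomp} gives $\cR h(z)\le\Phi(z)$.

The two steps yield $\cR\cG\Phi\le\cR h\le\Phi$.
\end{proof}

\section{Existence of saddle points}

Let $\lambda\in\Lambda$, and put
\[
S=\{\cN=\cG\cN\},\qquad S_I=S\cap A_I,\qquad S_{II}=S\cap A_{II}.
\]
Since $\cN=\cR\cG\cN$, Lemma \ref{lemstop} applies to $S$ with $h=\cG\cN$.

For $z\in A_I$, let $\xi^*(z)$ minimize $\cN(z+\xi)$ among the tight impulses of player I. Define $\eta^*(z)$ on $A_{II}$ in the same way. We are minimizing an lsc function over the sections of a closed subset of $Q\times\bar B_R$, so these maps can be chosen Borel \cite[Proposition 7.33]{BS}. We set them equal to $0$ elsewhere.

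Let $\alpha^*$ be the feedback strategy $(S_I,\xi^*)$. Let $\beta^*$ be the feedback strategy $(S_{II},\eta^*)$ that yields at the points $z\in S_I\cap S_{II}$ where $\cN(z+\xi^*(z))<\cN(z+\eta^*(z))$.

\begin{theo}\label{thm1}
Assume (H1)--(H5), and let $\lambda>0$ be such that the game has a value. For every $z\in Q$:

(i) $J(z;\alpha,\beta^*)\le V_\lambda(z)\le J(z;\alpha^*,\beta)$ whenever these payoffs are defined.

(ii) The play of $(\alpha^*,\beta^*)$ satisfies $\E N=\cN_\lambda(z)$.

(iii) The play of every saddle point at $z$ is calibrated, and so satisfies $\E N\ge\cN_\lambda(z)$.

Consequently, a saddle point at $z$ exists if and only if $\cN_\lambda(z)<\infty$, and in that case $(\alpha^*,\beta^*)$ is one.
\end{theo}

\begin{proof}
\textbf{Step 1.} Let $D=D^z(S_I)$. We show that $Y^z$ is a submartingale up to $D$ and that $Z^z_D\in S_I\cup\partial$.

Let $\mathcal M$ be the family of stopping times $\rho\le D$ up to which $Y^z$ is a submartingale. It contains $0$ and is closed under increasing limits. Start from $\rho_1=0$ and choose $\rho_{i+1}\ge\rho_i$ in $\mathcal M$ whose expectation is within $1/i$ of the largest possible one. The limit $\rho$ is a maximal element of $\mathcal M$.

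Let $\rho'$ and $\rho''$ be the first entrance times, from $\rho$ on, in $A_I\cup\partial$ and in $S$. Both sets contain $S_I\cup\partial$, so $\rho',\rho''\le D$. By the strong Markov property, (S2) and Lemma \ref{lemstop}, both times belong to $\mathcal M$, and the process is in the respective set at each of them. Maximality gives $\rho'=\rho''=\rho$. Hence $Z^z_\rho\in S_I\cup\partial$, and $\rho=D$.

It follows that every play of $\alpha^*$ is safe for I. Symmetrically, every play of $\beta^*$ is safe for II. Lemma \ref{lemver} gives (i).

\step2 The play of $(\alpha^*,\beta^*)$ is calibrated, so $\E N\ge\cN(z)$ by Lemma \ref{lemN}. For the converse, let $\cN(z)<\infty$, and suppose inductively that $\cN(z_m)<\infty$ almost surely.

By Lemma \ref{lemstop}, when $Z^m$ first enters $S$ it is almost surely at a point where $\cN=\cG\cN<\infty$. This point lies in $\partial$ or admits a tight impulse, so it belongs to $S_I\cup S_{II}\cup\partial$. The entrance time is therefore $\tau_{m+1}$. Off $\partial$, Step 1 shows that the players who propose this time are those whose region contains the point. By the choice of $\xi^*$, $\eta^*$ and the yielding rule, the executed impulse attains the minimum in $\cG\cN$. Thus
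\[
\cN(z_m)=\E\big[\ind_{\{N>m\}}\big(1+\cN(z_{m+1})\big)\mid\cF_{\tau_m}\big].
\]
Summing over the stages gives $\E[N\wedge m]\le\cN(z)$ for all $m$, which proves (ii). Each impulse costs at most $2K$, so the play is admissible. By (i), the pair is then a saddle point.

\step3 Consider the play of any saddle point at $z$, and let $M_r=\E[\Pi\mid\cF_r]$. This martingale is continuous. Fix $m$, and let $(\rho,B)$ be of one of the following two kinds:
\begin{itemize}
\item $\rho=\tau_m$ and $B\in\cF_{\tau_m}$;
\item $\rho=r$ is deterministic, $B\in\cF_r$ and $B\subset\{\tau_m\le r<\tau_{m+1}\}$.
\end{itemize}
Let player I keep his first $m$ proposals. Off $B$ he keeps all the others too. On $B$ he waits until $\rho$ and then follows the strategy $\alpha^\eps$ of Lemma \ref{lembudget}, with $V'=V_{\lambda+\eps}$.

The play is unchanged off $B$. On $B$, its first $m$ terms are unchanged and the next one does not occur before $\rho$. The expected cost of player I remains finite, so the new payoff is defined. The saddle point inequality and Lemma \ref{lembudget} give
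\[
\E[\ind_B\Pi]\ge\E\big[\ind_B\big(\Sigma_m(\rho)-(V_\lambda-V_{\lambda+\eps})(Z^m_\rho)\big)\big].
\]
Let $\eps\to0$ and use \eqref{conv}. The symmetric deviation of player II, based on $V_{\lambda,\eps}$, gives the opposite inequality. Hence $\E[\ind_B\Pi]=\E[\ind_B\Sigma_m(\rho)]$.

Thus $\Sigma_m=M$ at $\tau_m$ and at all rational times in $[\tau_m,\tau_{m+1})$. By continuity, $\Sigma_m=M$ on $[\tau_m,\tau_{m+1}]$. So $\Sigma_m$ has martingale increments. Also $\Sigma_m(\tau_{m+1})=\Sigma_{m+1}(\tau_{m+1})$, so every impulse is tight. The play is calibrated, and Lemma \ref{lemN} completes the proof of (iii).
\end{proof}

\begin{theo}\label{thm2}
Assume (H1)--(H5) and fix $z\in Q$. For almost every $\lambda>0$, the game has a value, the feedback pair $(\alpha^*,\beta^*)$ is a saddle point at $z$, and its play satisfies
\begin{equation}\label{bound}
\E N=\cN_\lambda(z)\le K_2-K_1\,\partial_\lambda V_\lambda(z).
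\end{equation}
In particular $\PP[N\ge m]\le\cN_\lambda(z)/m$, and
\[
\int_0^\infty\big(\cN_\lambda(z)-K_2\big)^+d\lambda\le2KK_1 .
\]
Moreover, for almost every $\lambda$, the same pair is a saddle point at Lebesgue almost every point of $Q$.
\end{theo}

\begin{proof}
The function $\lambda\mapsto V_\lambda(z)$ is nonincreasing, with values in $[-K,K]$. It is therefore differentiable almost everywhere, and $\int_0^\infty|\partial_\lambda V_\lambda(z)|d\lambda\le2K$. At each $\lambda\in\Lambda$ where it is differentiable, Proposition \ref{promain} and Theorem \ref{thm1} give \eqref{bound}. The complement of $\Lambda$ is countable. The last claim follows from Lemma \ref{lemN}(ii) and Fubini's theorem.
\end{proof}

With nondegenerate noise, one null set serves for the whole continuation region.

\begin{cor}
Suppose in addition that $\sigma\sigma^*$ is positive definite on $Q$. For almost every $\lambda$, the pair $(\alpha^*,\beta^*)$ is a saddle point at every $z=(t,x)\notin A_I\cup A_{II}$ with $0<t<T$.
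\end{cor}

\begin{proof}
Take $\lambda\in\Lambda$ at which $\lambda'\mapsto V_{\lambda'}(z')$ is differentiable for all $z'$ in a fixed countable dense set. Choose a closed cylinder around $z$ that does not meet $A_I\cup A_{II}$. By \eqref{conv}, for large $j$ it does not meet the corresponding sets of $V_{\lambda+\eps_j}$ either.

By (S2), $U_j$ is then a nonnegative viscosity solution of $\partial_tU+\mathcal LU=0$ in the cylinder. The Krylov--Safonov Harnack inequality \cite{KS,W} gives $U_j(z)\le CU_j(z')$, where $z'$ is a nearby point of the dense set with an earlier date and $C$ does not depend on $j$. So $U_j(z)$ is bounded, and Proposition \ref{promain} applies.
\end{proof}

\begin{rem}\label{remyield}
Yielding occurs only on $A_I\cap A_{II}$. This set is empty when $\cV=-\cU$ and
\[
c=c_0(t)+c_1(t)|\xi|,\qquad\chi=\chi_0(t)+\chi_1(t)|\eta| .
\]
Indeed, if $\xi$ and $\eta$ are both tight at $z$, then
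\[
V(z+\xi)-V(z+\eta)=c_0+\lambda+\chi_0+c_1|\xi|+\chi_1|\eta| .
\]
Applying (S1) to $\xi-\eta\in\cU$ gives $c_1>\chi_1$. Applying it to $\eta-\xi\in\cV$ gives $\chi_1>c_1$.

We do not know whether yielding can be avoided in general. Nor do we know whether the null set of Theorem \ref{thm2} can be chosen independent of $z$.
\end{rem}

\section{Games with a value and no saddle point}

Take $n=d=1$, $b=0$, $\sigma=1$, $\cU=\cV=\R$ and $T>1$. Let $\psi:[0,T]\to[0,2]$ be a $1$-Lipschitz function all of whose level sets have measure zero. With $L=300\pi T$, put
\begin{equation}\label{example}
\begin{gathered}
f(x)=300\cos\pi x,\qquad g=0,\\
c(\xi)=1+|\xi|+(L+2)\operatorname{dist}(\xi,\mathbb Z),\qquad\chi(t,\eta)=c(\eta)+\psi(t).
\end{gathered}
\end{equation}
Assumptions (H1)--(H5) hold with $k=1$. Player I has the lower cost when $\psi(t)>\lambda$, and player II when $\psi(t)<\lambda$.

Let $\nu_\lambda(s)$ be the number of sign changes of $\psi-\lambda$ on $[0,s]$. This is the supremum of the $m$ for which there are dates $r_0<\dots<r_m$ in $[0,s]$ at which $\psi-\lambda$ is nonzero and alternates in sign. Put $p=\PP[\sup_{r\le T}|W_r|<1/6]>0$.

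\begin{pro}\label{proex}
The game \eqref{example} has a value for every $\lambda>0$, and
\[
p\,\nu_\lambda(T-1)\le\cN_\lambda(0,0)\le3K\big(1+\nu_\lambda(T)\big).
\]
\end{pro}

\begin{proof}
\textbf{Step 1.} The scheme of Proposition \ref{proexist} produces functions that are $2$-periodic and $L$-Lipschitz in $x$. Since $X^{r,x+\xi}=X^{r,x}+\xi$, the term containing $\omega$ is absent from \eqref{stab}. So \eqref{time} holds with $\delta=601(t_j-t_i)$; it is trivial if this number is at least $1$. Thus every $V=V_\lambda$ satisfies
\begin{equation}\label{drift}
\|V(t,\cdot)-P_{t,s}V(s,\cdot)\|\le C_0(s-t),\qquad C_0=1202K .
\end{equation}
The solutions $\overline V=\lim_{\lambda'\uparrow\lambda}V_{\lambda'}$ and $\underline V=\lim_{\lambda'\downarrow\lambda}V_{\lambda'}$ have the same three properties.

Let $V$ be any of these solutions. Let $\xi$ be tight for player I at $z$, and let $j$ be a nearest integer to $\xi$. Then
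\[
V(z+j)-V(z)\ge c(\xi)+\lambda-L|\xi-j|\ge c(j)+\lambda+|\xi-j| ,
\]
so $\xi=j$ by (S1). Periodicity then forces $\xi=\pm1$. The same holds for player II. Put
\[
w(z)=V(z)-V(z+1),\qquad\gamma(t)=2+\min(\lambda,\psi(t)).
\]
Then $w(z+1)=-w(z)$ and $|w|\le\gamma\le4$. Moreover,
\begin{equation}\label{contact}
A_I=\{w=-2-\lambda\},\qquad A_{II}=\{w=2+\psi\}.
\end{equation}
In particular, $A_{II}$ has no point at a date where $\psi>\lambda$, and $A_I$ has no point at a date where $\psi<\lambda$.

\step2 We prove that $\lambda\in\Lambda$. Every solution lies between $\underline V$ and $\overline V$. Let $e(t)=\sup_x(\overline V-\underline V)(t,x)$. By \eqref{drift}, $e(t)\le e(s)+2C_0(s-t)$ for $t\le s$.

Suppose that $\psi>\lambda$ on $[t,s]$. Let player I play greedily for $\overline V$ until the date $s$, while player II abstains. This play is safe for I with respect to $\overline V$, and its expected cost is finite. Since $A_{II}(\underline V)$ has no point at these dates, the play is safe for II with respect to $\underline V$. Subtracting the two resulting inequalities gives $e(t)\le e(s)$. The case $\psi<\lambda$ is symmetric.

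The set $\{\psi=\lambda\}$ is compact and null. So in a fine partition of $[t,T]$, the intervals that meet it have arbitrarily small total length. Hence $e(t)\le e(T)=0$. From now on $V=V_\lambda$.

\step3 Suppose that $\nu_\lambda(T)<\infty$. Split $[0,T]$ into $1+\nu_\lambda(T)$ intervals on each of which $\psi\ge\lambda$ or $\psi\le\lambda$.

Let $[t,s]$ lie in an interval of the first kind. Partition it as in Step 2. Use (S2) on the pieces where $\psi>\lambda$, and \eqref{drift} on the others. This gives $V(t,\cdot)\ge P_{t,s}V(s,\cdot)$. So $Y$ is a supermartingale during the whole interval.

Let player I play greedily during this interval, while player II abstains. The play is calibrated there, and by Lemma \ref{lemver} it has at most $3K$ impulses on average. Exchange the roles on intervals of the second kind. Concatenating these plays and applying Lemma \ref{lemN}(iii) gives the upper bound.

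\step4 We show that
\begin{equation}\label{plateau}
w(t,x)=\gamma(t)\qquad\text{for }t\le T-1,\ |x|\le1/6 .
\end{equation}
Let $z=(t,x)$ be such a point, and consider
\[
\Delta^z_r=Y^z_r-Y^{z+1}_r=w(Z^z_r)+600\int_0^r\cos\pi(x+W_s)\,ds .
\]
Let $\theta$ be the first time at which $w(Z^z_r)=\gamma(t+r)$, or $|W_r|=1/6$, or $r=1$. Before $\theta$, we have $Z^z\notin A_{II}$ and $Z^{z+1}\notin A_I$ by \eqref{contact}. So $\Delta^z$ is a supermartingale up to $\theta$.

Since $w\ge\gamma-8$, in each of the three cases
\[
w(Z^z_\theta)\ge\gamma(t+\theta)-288W_\theta^2-8\theta\ge\gamma(t)-288W_\theta^2-9\theta .
\]
Also $\cos\pi(x+W_s)\ge1/2$ before $\theta$, and $\E W_\theta^2=\E\theta$. Hence $w(z)\ge\gamma(t)+(300-297)\E\theta\ge\gamma(t)$, which proves \eqref{plateau}.

\step5 Consider an admissible calibrated play from $(0,0)$. After the impulses made at the date $r$, its position is $W_r+I_r$, where $I_r$ is an integer. Fix $r<T-1$. We claim that, almost surely on $\{|W_r|<1/6\}$, the integer $I_r$ is even if $\psi(r)>\lambda$ and odd if $\psi(r)<\lambda$.

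Suppose that $\psi(r)>\lambda$ and that $B=\{|W_r|<1/6,\ I_r\text{ odd}\}$ has positive probability. Choose $r'\in(r,T-1]$ with $\psi>\lambda$ on $[r,r']$. Let $\rho$ be the smallest of $r'$, the next impulse date after $r$, and the next time at which $|W|\ge1/6$. Then $\rho>r$ on $B$.

On $B$, the process $Y^{(0,1)}$ has martingale increments on $[r,\rho]$, by calibration and periodicity. The process $Y^{(0,0)}$ has supermartingale increments there, by Step 1. Thus, with $\Delta=\Delta^{(0,0)}$, we get $\E[\ind_B(\Delta_\rho-\Delta_r)]\le0$. But \eqref{plateau} gives $\Delta_\rho-\Delta_r\ge299(\rho-r)>0$ on $B$, a contradiction.

If $\psi(r)<\lambda$ and $I_r$ is even, then $Y^{(0,0)}$ has martingale increments and $Y^{(0,1)}$ has submartingale increments. The same contradiction follows, and the claim is proved.

By continuity, the dates that count the sign changes on $[0,T-1]$ can be taken smaller than $T-1$. Hence $N\ge\nu_\lambda(T-1)$ on an event of probability $p$. If $\cN_\lambda(0,0)<\infty$, we apply this to the play of $(\alpha^*,\beta^*)$ and obtain the lower bound.
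\end{proof}

\begin{rem}
Take $T=2$ and $\psi(t)=1+e^{-1/|1-t|}\sin(1/|1-t|)$, with $\psi(1)=1$. The costs are then $C^\infty$ in time. For $\lambda=1$, the game has a value but no saddle point at $(0,0)$.

Take instead $T=2$ and $\psi(t)=t$. A saddle point at $(0,0)$ now exists for every $\lambda$. However, the two greedy strategies, which are those of the usual verification theorem, do not form one for any $\lambda\in(0,1)$. By \eqref{contact} and \eqref{plateau}, at the date $t=\lambda$ they would answer each other forever on $\{|W_\lambda|<1/6\}$. So the greedy regions cannot replace $S_I$ and $S_{II}$ in Theorem \ref{thm2}.
\end{rem}

For given data and an initial point $z$, let $\cE(z)$ be the set of $\lambda>0$ for which the game has a value but no saddle point at $z$.

\begin{theo}\label{thm3}
A set $\cE\subset(0,\infty)$ equals $\cE(z)$, for some data satisfying (H1)--(H5) and some $z$, if and only if it is a bounded $G_\delta$ set of Lebesgue measure zero.

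Every such set is obtained with one-dimensional Brownian dynamics, Lipschitz data, a cost $c$ independent of time, and a game that has a value for every $\lambda>0$.
\end{theo}

\begin{proof}
\textbf{Step 1.} By Theorem \ref{thm1}, $\cE(z)=\{\lambda\in\Lambda:\cN_\lambda(z)=\infty\}$. By Lemma \ref{lemN}(ii), this is a $G_\delta$ subset of $\Lambda$. The set $\Lambda$ is itself a $G_\delta$, since its complement is countable. By Theorem \ref{thm2}, $\cE(z)$ is null. By Propositions \ref{provalue}(iii) and \ref{promain}, it is contained in $(0,2K]$.

\step2 Let $(a_j,a_j+\ell_j)$ be finitely or countably many subintervals of $(0,1)$ with $\sum\ell_j<\infty$. We construct a function $\psi$ that rises from $0$ to $2$ at unit speed and makes one extra round trip over each of these intervals.

Put $T=2+2\sum\ell_j$. Write $i\prec j$ if $a_i<a_j$, or if $a_i=a_j$ and $i<j$. Let
\[
s_j=a_j+2\sum_{i\prec j}\ell_i,\qquad B_j=[s_j,s_j+2\ell_j].
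\]
The intervals $B_j$ lie in $[0,T-1]$ and have disjoint interiors. Let $y(t)$ be the measure of $[0,t]\setminus\bigcup B_j$. Then $y$ is nondecreasing, $y=a_j$ on $B_j$, $y(T-1)=1$ and $y(T)=2$. Define
\[
\psi(t)=y(t)+\sum_j\operatorname{dist}(t,\R\setminus B_j).
\]
This function is $1$-Lipschitz with values in $[0,2]$. Since $|\psi'|=1$ almost everywhere, its level sets are null.

Let $0<\lambda<1$. On the final interval $\{y\ge\lambda\}$ we have $\psi\ge\lambda$. Before it, $\psi$ exceeds $\lambda$ exactly on one interior subinterval of each $B_j$ with $a_j<\lambda<a_j+\ell_j$, and $\psi<\lambda$ at the ends of that $B_j$. Therefore
\begin{equation}\label{count}
\nu_\lambda(T-1)=\nu_\lambda(T)=1+2\,\#\{j:a_j<\lambda<a_j+\ell_j\}.
\end{equation}
For $\lambda\ge1$ we have $\nu_\lambda(T)\le1$.

\step3 Let $\cE$ be a bounded null $G_\delta$ set. Multiplying $f,g,c,\chi$ by a positive constant multiplies the exceptional set by that constant. So we may assume that $\cE\subset(0,1)$.

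Write $\cE=\bigcap_mO_m$, where the sets $O_m\subset(0,1)$ are open and decreasing, and $O_m$ has measure at most $2^{-m}$. Apply Step 2 to the list of all components of all the $O_m$, with repetitions. A point belongs to infinitely many of these intervals if and only if it belongs to $\cE$. By \eqref{count} and Proposition \ref{proex}, the game has a value for every $\lambda>0$, and $\cE((0,0))=\cE$.
\end{proof}

\begin{cor}
There is a game satisfying (H1)--(H5) that has a saddle point at $(0,0)$ for every $\lambda>0$, and for which
\[
\int_0^1\cN_\lambda(0,0)^{1+\delta}d\lambda=\infty\qquad\text{for every }\delta>0 .
\]
Thus the integrability exponent in Theorem \ref{thm2} is optimal.
\end{cor}

\begin{proof}
In Step 2 above, take $a_j=0$ and $\ell_j=1/(j\log^2(j+2))$. By \eqref{count} and Proposition \ref{proex}, $\cN_\lambda(0,0)$ is finite for every $\lambda>0$, and it is at least $pj$ for $\lambda<\ell_j$. The integral is therefore at least $(pj)^{1+\delta}\ell_j$ for every $j$.
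\end{proof}

\end{document}
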